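# A Multilevel Spectral Solver with Polylogarithmic Memory and Communication for Grid Systems of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Schwarz methods relieve the coarse solver, but they still store every unknown and exchange whole interfaces. We show that both costs can be avoided for a large class of systems. To every invertible matrix that couples neighboring sites of a grid with $N$ sites we attach a number, its width, which counts significant local solutions of the homogeneous equation. Suppose that the width is polylogarithmic in $N$, and that the condition number and the inverse accuracy are polynomial in $N$. Then a deterministic algorithm that may reread its input writes the solution in $N\,\mathrm{polylog}\,N$ bit operations with $\mathrm{polylog}\,N$ bits of working memory. If each processor can read the data of the adjacent subdomains, it exchanges only $\mathrm{polylog}\,N$ bits, however large its subdomain is. Conversely, for every matrix the width bounds the communication of any algorithm from below, for at least one subdomain size. In this regime the width is polylogarithmic whenever GenEO, with a fixed threshold and splitting constant, needs boundedly many vectors per subdomain at every scale. This covers diffusion and linear elasticity on uniform meshes with measurable coefficients of bounded contrast. It also allows additional mesh-resolved jumps of polynomial size, across a fixed family of boxes and any number of separated stiff cubic inclusions.

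**Key words.** domain decomposition, multilevel, spectral coarse spaces, segmental refinement, space complexity, communication complexity

**AMS subject classifications.** 65F05, 65N55, 65Y20

## 1. Introduction

This paper concerns the memory and the communication needed to solve

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is sparse and invertible. The main examples are symmetric positive definite (SPD) discretizations of heterogeneous diffusion and elasticity.

The GenEO coarse space [20] makes two-level Schwarz methods robust for such problems. Al Daas, Grigori, Jolivet, and Tournier [3] made the construction recursive. They observed that the local symmetric positive semi-definite (SPSD) matrices that define it [2] pass to the next level by Galerkin projection and summation over superdomains. Bastian et al. [7] give a variational multilevel theory and identify memory as the more severe limit on two-level methods.

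These multilevel methods store vectors of length $n$, and they exchange the values on subdomain interfaces at every iteration. Other solvers for rough coefficients, such as those of [9, 18], also use at least linear memory. A recent multigrid method reaches $O(n)$ bits at discretization accuracy [8]. Laplacian systems can be solved in nearly logarithmic space [17], but no nearly linear time bound comes with that result.

Brandt proposed to go below linear memory by *segmental refinement* [10, §7.5], [12, §8.7]. Fine grids are visited in patches with buffers of logarithmic thickness and are recomputed when needed. The same device reduces communication [11]. It aims at discretization accuracy. Adams et al. [1] study it experimentally for the Poisson equation, observe an additional dependence of its accuracy on the patch size, and leave variable coefficients to future work. We know of no earlier published solver for rough coefficients with proven nearly linear time and polylogarithmic memory.

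We obtain such a solver from the inheritance rule of [3]. Our results apply to any invertible matrix with nearest neighbor couplings on a grid of $N$ sites. They are expressed through the *width* $\omega(A)$ of Definition 3.1 and the quantity $\Lambda=O(\log N\log 2\kappa+\log(1/\varepsilon))$. Here $\kappa$ is a known bound on the condition number and $\varepsilon$ is the accuracy.

- **Memory** (Theorem 5.2). With read-only input and write-only output, (1.1) is solved in $N\,\mathrm{poly}(\omega(A),\Lambda)$ bit operations using $\mathrm{poly}(\omega(A),\Lambda)$ bits of memory.
- **Communication** (Theorem 5.3). Let each processor own a dyadic cube and have access to the data of the adjacent cubes. Then $O((\omega(A)+1)^2\Lambda^{2d+3})$ exchanged bits per processor suffice in dimension $d$. For every $A$, and $\varepsilon$ below a constant, any algorithm must deliver at least $\omega(A)-2$ bits to some processor for some size of the cubes.
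- **Updates** (Theorem 5.4). If all levels are stored, a local change of $A$ or $b$ is absorbed, and any entry of the solution is returned, in time $\mathrm{poly}(\omega(A),\Lambda)$. The bounds on the width and the condition number must persist under the changes.

Proposition 3.3 bounds the width by the number of GenEO vectors per subdomain. Section 6 deduces bounds for diffusion and elasticity in which the admitted jumps enter only through their logarithm. The exponents are large, so the results are asymptotic, and we make no claim of practical efficiency.

Several ingredients come from earlier work. We apply the rule of [3] to the splitting of the normal equations by rows [5], with block diagonal prolongations as in [19]. Local solution spaces are known to have small numerical dimension [6, 9], and they are used algebraically in [4]. Our decay estimates follow the layer arguments of [9, 15]. Recomputation with buffers is Brandt's idea. Updates of hierarchical factorizations appear in [16] for integral equations, and [13] gives a dynamic Laplacian solver with sublinear but polynomial update time.

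What is new is a hierarchy that needs no smoother and no iteration. The right-hand side is part of the inherited matrices, and the coarse spaces contain the solution itself up to a small error. Every local eigenproblem is a Rayleigh–Ritz restriction of a problem on the finest level. Errors made on earlier levels therefore cannot increase the bound on the coarse dimensions.

Section 2 collects preliminaries and section 3 studies the width. Section 4 builds the hierarchy, and section 5 proves the complexity bounds. Section 6 treats diffusion and elasticity.

**Context and notation.** Integers $d,s\ge1$ are fixed. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend only on them. The *sites* are the $N=2^{dL}$ points of $\{0,\dots,2^L-1\}^d$, with $L\ge1$. Each unknown, together with the equation of the same index, is attached to a site, and a site carries at most $s$ unknowns. Distances are measured in the maximum norm. Throughout, $A$ is a *grid matrix*: an entry vanishes if the sites of its row and its column are at distance greater than 1.

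For a set $S$ of sites, $v_S$ is the corresponding part of a vector $v$, and $S^{+m}$ is the set of sites within distance $m$ of $S$. Vector and matrix norms are Euclidean and spectral. An integer $\kappa$ and a number $\varepsilon\in(0,1)$ are given, and we assume

$$\|A\|\le1,\qquad \|A^{-1}\|\le\kappa,\qquad \|b\|\le1. \tag{1.2}$$

We seek $\tilde x$ with $\|\tilde x-x\|\le\varepsilon$, and we set

$$\Lambda=L\log_2(2\kappa)+\log_2(1/\varepsilon).$$

If $\|b\|\ge1/2$, the relative error is then at most $2\varepsilon$. For SPD matrices the same holds in the energy norm $\|\cdot\|_A$.

Level 1 is the finest. For $i=1,\dots,L+1$ let $\ell_i=2^{i-1}$ and $J_i=\{0,\dots,2^{L+1-i}-1\}^d$. The *subdomains* of level $i$ are the disjoint cubes

$$\Omega_{i,j}=\ell_i j+\{0,\dots,\ell_i-1\}^d,\qquad j\in J_i .$$

For $j\in J_{i+1}$, the superdomain $\Omega_{i+1,j}$ is the union of the $\Omega_{i,k}$ with $k\in\mathcal G_{i,j}=2j+\{0,1\}^d$. The notation ${}^{+m}$ is also used for subsets of $J_i$.

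The input is read-only. Reading an entry to $p$ bits costs $\mathrm{poly}(p,L)$ time and memory and always returns the same digits. The output is write-only. Neither input nor output counts as working memory.

## 2. Background

We first record two facts of linear algebra in the form needed later.

**Lemma 2.1.** *Let $M$ be SPD, let $E$ be a matrix, and set $K=EM^{-1}E^\top$.*

1. *If $\|Ew\|^2\le w^\top Mw$ on a subspace of codimension $m$, then $K$ has at most $m$ eigenvalues greater than 1.*
2. *If $U$ has orthonormal columns and*
$$\|(I-UU^\top)K(I-UU^\top)\|\le4, \tag{2.1}$$
*then $\|(I-UU^\top)Ew\|^2\le4\,w^\top Mw$ for all $w$.*

*Proof.* Let $X=EM^{-1/2}$. The matrices $K=XX^\top$ and $X^\top X$ have the same nonzero eigenvalues, so the first claim is the Courant–Fischer theorem. The left side of (2.1) equals $\|(I-UU^\top)X\|^2$, which gives the second. ∎

**Lemma 2.2.** *Let $K$ be a rational SPSD matrix of order $m$ and let $\delta=2^{-p}$. A deterministic algorithm, polynomial in $m$, $p$, and the bit length of $K$, computes a matrix $Z$ with the following properties.*

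- *Its entries are multiples of $2^{-p'}$, where $p'=p+O(\log 2m)$.*
- *It has no more columns than $K$ has eigenvalues greater than 1.*
- *$\|Z-U\|\le\delta$ for some $U$ with orthonormal columns that satisfies (2.1).*

*Proof.* Run the classical Jacobi method [14, §8.5]. For $m\ge2$, each rotation multiplies the squared Frobenius norm of the off-diagonal part by at most $1-2/(m(m-1))$. Hence $O(m^2\log(2+\|K\|_F))$ rotations make that part smaller than $1/4$.

In fixed point arithmetic, regard each step as the exact rotation for the stored matrix, followed by a rounding error. Rotations do not amplify these errors, so they add up. With polynomially many bits we obtain a diagonal $\Theta$ and an approximation, to any prescribed accuracy, of an orthogonal $W$ with $\|K-W\Theta W^\top\|\le1$.

Let $U$ consist of the columns of $W$ with $\Theta_{qq}>2$, and let $Z$ be its rounded approximation. The left side of (2.1) is at most 3. Moreover $U^\top KU\succ I$, which bounds the number of columns. ∎

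### 2.1. GenEO coarse spaces at all scales

The next definition serves only to bound the width. Our algorithm does not use the matrices that occur in it.

**Definition 2.3.** Let $A$ be SPD and let $\mu,\tau,k\ge1$. We say that $A$ satisfies $\mathrm{GenEO}(\mu,\tau,k)$ if on every level $i$ there are diagonal matrices $D_j$ and SPSD matrices $\tilde A_j$, $j\in J_i$, such that:

1. $D_j$ and $\tilde A_j$ vanish outside the rows and columns of $\Omega_{i,j}^{+\ell_i}$;
2. $\sum_jD_j=I$ and $\sum_j\tilde A_j\preceq kA$;
3. for each $j$, $\|D_jv\|_A^2\le\tau\,v^\top\tilde A_jv$ on a subspace of codimension at most $\mu$.

The $\tilde A_j$ are local SPSD matrices in the sense of [3, Definition 3.1]. The third condition says that two-level GenEO with threshold $\tau$ needs at most $\mu$ vectors from each of these overlapping subdomains.

## 3. The width of a grid matrix

### 3.1. Local solutions

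For a set $S$ of sites, let $\mathcal H(S)=\{v\in\mathbb R^n:(Av)_S=0\}$.

**Definition 3.1** (width). For a subdomain $Q$, let $\omega(Q,m,\theta)$ be the number of singular values greater than $\theta$ of the map $v\mapsto v_Q$ on $\mathcal H(Q^{+m})$. The *width* of $A$ is

$$\omega(A)=\max_{i,j}\ \omega(\Omega_{i,j},\ell_i,5^{-d}).$$

We abbreviate $\omega=\max\{\omega(A),s\}$.

Equivalently, $\omega(Q,m,\theta)$ is the least number of linear conditions on $v\in\mathcal H(Q^{+m})$ that force $\|v_Q\|\le\theta\|v\|$. The width involves one fixed tolerance. The next lemma shows that it controls all smaller tolerances.

**Lemma 3.2.** *Let $Q$ be a subdomain of side $H\ge2$ and let $m\ge1$ be an integer. Then*
$$\omega(Q,H/2,2^{-m})\le(16m)^d\,\omega.$$

*Proof.* If $H<4m$, then $Q$ carries at most $s(4m)^d$ unknowns and the claim is clear. Otherwise choose a power of two $\ell$ with $H/(8m)<\ell\le H/(4m)$. The sets $S_t=Q^{+2t\ell}$, $0\le t\le m$, are unions of subdomains of side $\ell$, and $S_m\subset Q^{+H/2}$.

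Let $v\in\mathcal H(Q^{+H/2})$ and let $Q'\subset S_{m-1}$ be a subdomain of side $\ell$. Restrict $v$ to $Q'^{+2\ell}$ and extend it by zero. Since $A$ is a grid matrix, the resulting vector lies in $\mathcal H(Q'^{+\ell})$. Hence at most $\omega(A)$ linear conditions on $v$ ensure

$$\|v_{Q'}\|\le5^{-d}\|v_{Q'^{+2\ell}}\|.$$

Impose them for all these $Q'$, of which there are at most $(2H/\ell)^d\le(16m)^d$. A site lies in at most $5^d$ of the sets $Q'^{+2\ell}$. Summing squares over $Q'\subset S_t$ gives $\|v_{S_t}\|^2\le5^{-d}\|v_{S_{t+1}}\|^2$ for $t<m$. Thus $\|v_Q\|\le2^{-m}\|v\|$. ∎

### 3.2. Width and GenEO

**Proposition 3.3.** *If $A$ satisfies (1.2) and $\mathrm{GenEO}(\mu,\tau,k)$, then*
$$\omega(A)=O\big(\mu\,(k\tau\log(2\kappa k\tau))^d\big).$$

*Proof.* Set $c=7^dk\tau$ and $q=\lceil(1+c)\ln(25^d\kappa c)\rceil$. Let $Q$ be a subdomain of side $H$. If $H<7q$, it carries at most $s(7q)^d$ unknowns and we are done. Otherwise choose a level $i$ whose side $\ell=\ell_i$ satisfies $H/(14q)<\ell\le H/(7q)$.

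For $v\in\mathcal H(Q^{+H})$ define

$$T_t=\{j\in J_i:\Omega_{i,j}\subset Q^{+t\ell}\},\qquad v_j=D_jv,$$

$$\phi_t=\sum_{j\in T_t}v_j,\qquad F_t=\sum_{j\in T_t}v^\top\tilde A_jv .$$

The vector $\phi_t$ is supported in $Q^{+(t+1)\ell}$ and equals $v$ on $Q^{+(t-1)\ell}$. Also $v_j^\top Av_{j'}=0$ if $j$ and $j'$ are at distance greater than 3. Impose the conditions that give $\|v_j\|_A^2\le\tau v^\top\tilde A_jv$ for all $j\in T_{6q+1}$. Their number is at most $\mu(3H/\ell)^d\le\mu(42q)^d$.

Let $1\le t\le6q-5$. The vector $\phi_{t+3}$ equals $v$ on the support of every $\tilde A_j$ with $j\in T_t$. Therefore $F_t\le k\|\phi_{t+3}\|_A^2$. It is supported in $Q^{+H}$, so $\phi_{t+3}^\top Av=0$. Since $v=\sum_jv_j$, this gives

$$\|\phi_{t+3}\|_A^2=-\sum_{j\in T_{t+3}}\ \sum_{j'\notin T_{t+3}}v_j^\top Av_{j'} .$$

In each nonzero term both indices belong to $T_{t+6}\setminus T_t$, and each index occurs in at most $7^d$ such terms. Hence

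$$F_t\le7^dk\sum_{j\in T_{t+6}\setminus T_t}\|v_j\|_A^2\le c\,(F_{t+6}-F_t),$$

that is, $F_t\le\frac c{1+c}F_{t+6}$. Apply this for $t=1,7,\dots,6q-5$ and use $F_{6q+1}\le k\|v\|^2$. We obtain $F_1\le k\,e^{-q/(1+c)}\|v\|^2$. Finally,

$$\|v_Q\|^2\le\|\phi_1\|^2\le\kappa\|\phi_1\|_A^2\le\kappa\,7^d\tau F_1\le\kappa c\,e^{-q/(1+c)}\|v\|^2\le25^{-d}\|v\|^2 .\qquad∎$$

The width is not always small. If $A$ is a second difference in the first coordinate only, then each grid line through an interior subdomain carries its own locally constant solution. The width is then at least of order $N^{(d-1)/d}$.

## 4. The hierarchy of coarse spaces

Set $g=2^{d+9}\kappa$, and let $\delta$ be the largest power of two with

$$\delta\le\frac{\varepsilon}{18\,\kappa^2g^L\sqrt N}. \tag{4.1}$$

Then $\log_2(1/\delta)=O(\Lambda)$, $\kappa\delta\le1/2$, and $\delta\le1/(4L)$.

The algorithm works with a rounded grid matrix $\hat A$ and a rounded vector $\hat b$. Their entries have $O(\Lambda)$ bits, and $\|\hat A-A\|\le\delta$, $\|\hat b-b\|\le\delta$. In particular $\|\hat A\|\le2$ and $\|\hat A^{-1}\|\le2\kappa$.

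### 4.1. Inherited local SPSD matrices

A vector of level $i$ has the form $y=(y_j)_{j\in J_i}$ with $y_j\in\mathbb R^{n_{i,j}}$. On level 1 its entries are the original unknowns. The prolongation $V_i$ from level $i+1$ to level $i$ will be block diagonal. Its block $Z_{i+1,j}$ maps the coordinates of $j\in J_{i+1}$ to those of $\mathcal G_{i,j}$. Let $P_1=I$ and $P_{i+1}=P_iV_i$. The restriction of $P_iy$ to $\Omega_{i,j}$ depends only on $y_j$.

We add one scalar unknown $t$ and define SPSD matrices $B_{i,j}$ by

$$\begin{pmatrix}y\\t\end{pmatrix}^{\!\top}B_{i,j}\begin{pmatrix}y\\t\end{pmatrix}=\big\|(\hat AP_iy-t\hat b)_{\Omega_{i,j}}\big\|^2. \tag{4.2}$$

This form involves only $t$ and the $y_k$ with $k\in\{j\}^{+1}$. The matrix $B_{1,j}$ is obtained from the equations at site $j$. Since the subdomains of a level are disjoint, the others obey the rule of [3, Proposition 5.1]:

$$B_{i+1,j}=\sum_{k\in\mathcal G_{i,j}}\bar V_i^\top B_{i,k}\bar V_i,\qquad \bar V_i=\mathrm{diag}(V_i,1). \tag{4.3}$$

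**Definition 4.1** (coarse spaces). Let $j\in J_{i+1}$ and $\mathcal G=\mathcal G_{i,j}$. On the vectors $w=(y_{\mathcal G^{+2}},t)$ define

$$M_{i,j}=36\kappa^2\Big(9\delta^2I+\sum_{k\in\mathcal G^{+1}}B_{i,k}\Big),\qquad E_{i,j}w=y_{\mathcal G}.$$

The block $Z_{i+1,j}$ is the output of Lemma 2.2 for $K=E_{i,j}M_{i,j}^{-1}E_{i,j}^\top$ and $\delta$. Its number of columns is $n_{i+1,j}$, which may be zero.

Up to rounding, we solve $E_{i,j}^\top E_{i,j}w=\lambda M_{i,j}w$ and keep the parts on $\mathcal G$ of the eigenvectors with large eigenvalues. Let $U_i$ be the block diagonal matrix formed from the matrices $U$ of Lemma 2.2. It has orthonormal columns, and $\|V_i-U_i\|\le\delta$. Because $\delta\le1/(4L)$,

$$\tfrac12\|y\|\le\|P_iy\|\le2\|y\|\qquad\text{for all }i\text{ and }y. \tag{4.4}$$

### 4.2. Dimension of the coarse spaces

**Proposition 4.2.** *For all $i$ and $j$,*
$$n_{i,j}\le r:=1+(16\log_2(1/\delta))^d\,\omega=O(\omega\Lambda^d).$$

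*Proof.* On level 1 we have $n_{1,j}\le s$. Fix $j\in J_{i+1}$ and let $Q=\Omega_{i+1,j}$ and $S=Q^{+\ell_i}$. Then $S$ is the union of the $\Omega_{i,k}$ with $k\in\mathcal G^{+1}$.

Consider $w=(y,t)$ and impose the condition $t=0$. Extend $y$ by zero and set $u=P_iy$. Let $f$ be equal to $Au$ on $S$ and to zero elsewhere. Then $v=u-A^{-1}f$ belongs to $\mathcal H(S)$ and depends linearly on $y$. By Lemma 3.2, at most $r-1$ further conditions give $\|v_Q\|\le\delta\|v\|$. Under these conditions,

$$\|u_Q\|\le\delta\|u\|+(1+\delta)\kappa\|f\|\le2\kappa\|(\hat Au)_S\|+3\kappa\delta\|u\|,$$

where we used $\|f\|\le\|(\hat Au)_S\|+\delta\|u\|$.

By (4.4) and the block structure of $P_i$, we have $\|E_{i,j}w\|\le2\|u_Q\|$ and $\|u\|\le2\|y\|$. Therefore, by (4.2),

$$\|E_{i,j}w\|^2\le32\kappa^2\|(\hat Au)_S\|^2+288\kappa^2\delta^2\|y\|^2\le w^\top M_{i,j}w$$

on a subspace of codimension at most $r$. Lemmas 2.1 and 2.2 give $n_{i+1,j}\le r$. ∎

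This proof uses nothing about the approximation quality of the earlier levels. It uses only (4.4) and the fact that the inherited matrices measure the residual on the finest level exactly.

### 4.3. Accuracy

Level $L+1$ has a single subdomain, and $B_{L+1,0}$ represents $\|\hat AP_{L+1}y-t\hat b\|^2$. Let $y^*$ minimize this form for $t=1$. Let $\hat y$ be a rounding of $y^*$ to $O(\Lambda)$ fractional bits with $\|\hat y-y^*\|\le\delta$. We define

$$\tilde x=P_{L+1}\hat y. \tag{4.5}$$

**Proposition 4.3.** *Under (1.2), and whatever the width, $\|\tilde x-x\|\le\varepsilon$.*

*Proof.* Define vectors $y^{(i)}$ of level $i$ by $y^{(1)}=x$ and $y^{(i+1)}=U_i^\top y^{(i)}$. Then $\|y^{(i)}\|\le\kappa$. Set

$$\rho_i=\|\hat AP_iy^{(i)}-\hat b\|,\qquad\beta=\delta\kappa\sqrt N .$$

We have $\rho_1\le2\kappa\delta\le2\beta$.

For each $j\in J_{i+1}$, apply Lemma 2.1(2) to $w=(y^{(i)}_{\mathcal G_{i,j}^{+2}},1)$. An index of level $i$ lies in at most $2^d$ of the sets $\mathcal G_{i,j}^{+1}$ and in at most $3^d$ of the sets $\mathcal G_{i,j}^{+2}$. Summing over $j$ gives

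$$\|y^{(i)}-U_iy^{(i+1)}\|^2\le144\kappa^2\big(9\delta^2(3^d\kappa^2+N)+2^d\rho_i^2\big).$$

Taking square roots and using $\|V_i-U_i\|\le\delta$, we get

$$\|y^{(i)}-V_iy^{(i+1)}\|\le12\cdot2^d\kappa\,(6\beta+\rho_i)+\beta .$$

Since $\|\hat AP_i\|\le4$, it follows that

$$\rho_{i+1}\le\rho_i+48\cdot2^d\kappa\,(6\beta+\rho_i)+4\beta .$$

Thus $\rho_{i+1}+\beta\le g(\rho_i+\beta)$, and so $\rho_{L+1}\le3g^L\beta$.

By the minimality of $y^*$, we have $\|\hat A\tilde x-\hat b\|\le\rho_{L+1}+4\delta$. Consequently

$$\|\tilde x-x\|\le2\kappa\big(\|\hat A\tilde x-\hat b\|+\rho_1\big)\le18\kappa g^L\beta\le\varepsilon$$

by (4.1). ∎

The error bound grows by the factor $g$ on each level. This is affordable because Proposition 4.2 depends on the tolerance only through its logarithm.

## 5. Memory, communication, and updates

The *record* $(i,j)$ consists of the sizes $n_{i,k}$ for $k\in\{j\}^{+1}$ and the corresponding block of $B_{i,j}$, including the row and column of $t$. For $i\ge2$ it also contains $Z_{i,j}$ with the partition of its rows. A *local step* is the computation of one record, from the input if $i=1$ and from records of level $i-1$ otherwise.

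**Lemma 5.1.** *The record $(i+1,j)$ is determined by the records $(i,k)$ with $k\in\mathcal G_{i,j}^{+3}$. The record $(i,j)$ is determined by the equations within distance $3(\ell_i-1)$ of $\Omega_{i,j}$. A record consists of $O(r^2)$ numbers of $O(L\Lambda)$ bits, and a local step costs $\mathrm{poly}(\omega,\Lambda)$ time and memory.*

*Proof.* Formula (4.3) needs the $B_{i,k}$ with $k\in\mathcal G_{i,j}$ and the $Z_{i+1,j'}$ with $j'\in\{j\}^{+1}$. Each $Z_{i+1,j'}$ needs the records with indices in $\mathcal G_{i,j'}^{+1}\subset\mathcal G_{i,j}^{+3}$. The second claim follows from $\sum_{i'<i}3\ell_{i'}=3(\ell_i-1)$.

We evaluate (4.3) exactly. The entries of each $Z_{i,j}$ have $O(\Lambda)$ bits, so each level adds $O(\Lambda)$ fractional bits. The entries of $B_{i,j}$ are $O(1)$ by (4.2) and (4.4). All matrices in a local step have order $O(r)$ by Proposition 4.2. Exact rational elimination and Lemma 2.2 then take polynomial time. ∎

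### 5.1. Memory

Computing each record by its own recursive call would multiply the work by $4^d$ per level. Algorithm 5.1 computes whole cubes of records instead. The side of these cubes grows by an additive constant per level.

**Algorithm 5.1** (multilevel solver with recomputation).

$\mathrm{Build}(i,T)$ takes a cube $T\subset\mathbb Z^d$ of side $a$ and returns the records $(i,j)$ with $j\in T\cap J_i$.

1. If $i=1$, compute these records from the input and return them.
2. Enlarge $2T+\{0,1\}^d$ by 3 in every direction. Split the result, a cube of side $2a+6$, into $2^d$ cubes of side $a+3$.
3. Call $\mathrm{Build}(i-1,\cdot)$ on these cubes one after another.
4. Perform a local step for each $j\in T\cap J_i$, discard the records of level $i-1$, and return.

$\mathrm{Expand}(i,j,y)$ writes the part of $\tilde x$ on $\Omega_{i,j}$.

1. If $i=1$, write $y$ to the output and return.
2. Obtain $Z_{i,j}$ from $\mathrm{Build}(i,\{j\})$ and compute $(y_k)_{k\in\mathcal G_{i-1,j}}=Z_{i,j}y$ exactly.
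3. Call $\mathrm{Expand}(i-1,k,y_k)$ for each $k\in\mathcal G_{i-1,j}$ in turn.

The main program calls $\mathrm{Build}(L+1,\{0\})$, computes $\hat y$, and calls $\mathrm{Expand}(L+1,0,\hat y)$.

**Theorem 5.2.** *Let $A$ be a grid matrix and assume (1.2). Algorithm 5.1 writes a vector $\tilde x$ with $\|\tilde x-x\|\le\varepsilon$. It performs $O(NL^{d+1})$ local steps and holds $O(L^{d+1})$ records at any time. It therefore uses*

$$N\,\mathrm{poly}(\omega,\Lambda)\ \text{ bit operations}\qquad\text{and}\qquad\mathrm{poly}(\omega,\Lambda)\ \text{ bits of working memory.}$$

*The algorithm is deterministic and needs no knowledge of $\omega$.*

*Proof.* By Lemma 5.1, step 3 of Build supplies all records needed in step 4. Local steps are deterministic, so a recomputed record is identical to its earlier copies. The output is thus the vector (4.5), and Proposition 4.3 applies.

At recursion depth $m\le i-1$, a call $\mathrm{Build}(i,\{j\})$ handles $2^{dm}$ cubes of side $1+3m\le3L+1$. It therefore performs at most $2\ell_i^d(3L+1)^d$ local steps. Expand makes one such call for each of the $N/\ell_i^d$ subdomains of each level $i\ge2$. The total is $O(NL^{d+1})$.

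At most $L+1$ calls of Build are active at once, and each holds $O(L^d)$ records. Each of the at most $L+1$ active calls of Expand holds at most one record and $O(r)$ further numbers. These numbers have $O(L\Lambda)$ bits, because $\|\tilde x\|\le\kappa+1$ and (4.4) holds. Lemma 5.1 completes the proof. ∎

### 5.2. Communication

Fix a level $i$ and assign one processor to each subdomain $\Omega_{i,j}$. This processor can read the rows of $A$ and $b$ in $\Omega_{i,j}^{+\ell_i}$, and it must write the approximate solution on $\Omega_{i,j}$. Access to the adjacent data is part of the model and is not charged, as is appropriate when the data are generated locally. Everything else that a processor learns is encoded in a string of bits that it receives.

**Theorem 5.3.** *Let $A$ be a grid matrix and assume (1.2).*

1. *For every level $i$, the vector $\tilde x$ of Theorem 5.2 can be computed in $O(L)$ rounds, with each processor sending and receiving $O(\omega^2\Lambda^{2d+3})$ bits. Each processor uses $\ell_i^d\,\mathrm{poly}(\omega,\Lambda)$ operations and $\mathrm{poly}(\omega,\Lambda)$ memory.*
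2. *There are a level $i$ and a processor with the following property. Consider any protocol, possibly randomized and designed for this particular $A$, that for every $\|b\|\le1$ has error less than $5^{-d}/4$ with probability at least $2/3$. On some run it delivers at least $\omega(A)-2$ bits to that processor.*

*Proof.* (1) Let $i_0=\max\{1,i-2\}$. Since $3(\ell_{i_0}-1)<\ell_i$, each processor can run Build for the records of level at most $i_0$ inside its own subdomain without communication. It first computes its at most $4^d$ records of level $i_0$.

Assign each record of a higher level to the processor that owns the first site of its subdomain. A processor then holds $O(1)$ records per level. By Lemma 5.1, a record needs at most $8^d$ records of the level below and is needed by at most $4^d$ records of the level above. So each level takes one round, in which a processor exchanges $O(1)$ records.

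After $\hat y$ is computed, coefficient vectors travel down the tree of superdomains to level $i_0$. Each processor then finishes with Expand. It has exchanged $O(L)$ messages of $O(r^2L\Lambda)$ bits, and $L\le\Lambda$. The bounds on time and memory follow as in Theorem 5.2.

(2) Let $Q=\Omega_{i,j}$ attain $m=\omega(A)$, and let $\theta=5^{-d}$. The vectors $v_Q$ with $v\in\mathcal H(Q^{+\ell_i})$ and $\|v\|\le1$ contain a ball of radius $\theta$ in a space of dimension $m$. A maximal $\theta/2$-separated subset of this ball has at least $2^m$ points, by comparison of volumes.

For each of these points choose a corresponding $v$ and set $b=Av$. Then $\|b\|\le1$, the solution is $v$, and $b$ vanishes on $Q^{+\ell_i}$. The processor of $Q$ therefore reads the same data in all these instances.

Fix the random choices so that the protocol succeeds on at least two thirds of the instances. On those, the outputs of the processor are pairwise distinct, and hence so are the strings it receives. There are fewer than $2^{c+1}$ strings of length at most $c$. Thus one of the received strings has length at least $m-2$. ∎

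Suppose that $\kappa$ and $1/\varepsilon$ are polynomial in $N$ and that $\varepsilon<5^{-d}/4$. Then, in this model, a family of grid matrices can be solved with polylogarithmic communication per processor for all subdomain sizes if and only if its width is polylogarithmic.

### 5.3. Updates

**Theorem 5.4.** *Consider a sequence of changes, each affecting the rows of $A$ and $b$ at $O(1)$ sites. Assume that $A$ remains a grid matrix, that (1.2) holds, and that $\max\{\omega(A),s\}\le\omega$ throughout. After $N\,\mathrm{poly}(\omega,\Lambda)$ preprocessing, a deterministic data structure handles each change in worst-case time $\mathrm{poly}(\omega,\Lambda)$. Within the same time it returns any requested entry of a vector that is within $\varepsilon$ of the current solution.*

*Proof.* Store all $O(N)$ records and $\hat y$. By Lemma 5.1, the equations at one site influence at most $7^d$ records on each level. Recompute these from the finest level upward, and then recompute $\hat y$. The data structure is now the one that would have been built from scratch, so Proposition 4.3 applies. An entry of $P_{L+1}\hat y$ is obtained from the $L$ blocks $Z_{i,j}$ of the subdomains that contain its site. ∎

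## 6. Diffusion and linear elasticity

We discretize $[0,1]^d$ with continuous $Q_1$ elements of size $h=1/(2^L-1)$, so that the nodes are the sites. Homogeneous Dirichlet conditions hold on a nonempty union of faces of the cube, and natural conditions hold elsewhere. The energy is

$$a(u,u)=\int\mathcal C(x)\mathcal Du\cdot\mathcal Du\,dx .$$

Here $\mathcal Du$ is the gradient for diffusion and the symmetrized gradient for elasticity. The symmetric tensor $\mathcal C$ is only assumed to be measurable, with

$$c(x)|\xi|^2\le\mathcal C(x)\xi\cdot\xi\le\alpha\,c(x)|\xi|^2. \tag{6.1}$$

The positive function $c$ describes the large jumps, as follows.

- The domain is partitioned into axis-parallel boxes, called *regions*, whose sides are at least $\eta\in(0,1]$. A background $c_0$ takes an arbitrary positive value on each region.
- There is an arbitrary family of axis-parallel cubes, called *inclusions*, whose concentric doubles have disjoint interiors. On each inclusion $c$ is constant and $c\ge c_0$. Elsewhere $c=c_0$.
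- Regions and inclusions are unions of elements.

With $c\equiv1$, this class contains all measurable coefficients of contrast $\alpha$.

**Proposition 6.1.** *The stiffness matrix satisfies $\mathrm{GenEO}(\mu,\tau,3^d)$ with $\mu=O(\eta^{-d})$ and $\tau=O(\alpha)$. These bounds do not depend on $h$, on the values of $c$, or on the number of inclusions.*

*Proof.* Fix a level $i$ and write $\ell=\ell_i$. Let $\tilde A_j$ be the Neumann matrix assembled over the elements with all vertices in $\Omega_{i,j}^{+\ell}$. An element is used at most $3^d$ times, which gives $k=3^d$. If $\ell\le8$, let $D_j$ be the indicator of $\Omega_{i,j}$ and impose $D_jv=0$. This takes $O(1)$ conditions.

Now let $\ell\ge16$, put $H=\ell h\le2$, and let $X_j$ be the convex hull of the nodes of $\Omega_{i,j}$. Take a nonnegative partition of unity $\psi_j$ on the domain, with Lipschitz constants $O(1/H)$ and with $\psi_j$ supported within distance $H/4$ of $X_j$.

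Call an inclusion *small* if its side $a$ is at most $H/8$. On the double of a small inclusion with center $z$, define

$$\Phi(x)=z+\max\{0,\,2|x-z|_\infty/a-1\}\,(x-z),$$

and let $\Phi$ be the identity elsewhere. This map is 3-Lipschitz, sends the domain into itself, and moves points by at most $H/8$. It collapses each small inclusion to a point. Hence the functions $\chi_j=\psi_j\circ\Phi$ form a partition of unity that is constant on each small inclusion. Let $D_j$ hold the nodal values of $\chi_j$.

Let $\Sigma$ be the union of the elements having a vertex at which $\chi_j\ne0$. It lies within distance $7H/16$ of $X_j$. On an element $e$ with a vertex $x_e$, the nodal interpolant $I_h$ satisfies

$$I_h(\chi_ju)=\chi_j(x_e)\,u+I_h\big((\chi_j-\chi_j(x_e))u\big).$$

The last term vanishes on small inclusions. Elsewhere, by the inverse inequality, its gradient has $L^2(e)$ norm $O(H^{-1})\|u\|_{L^2(e)}$. Since $c$ is constant on each element,

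$$\|D_ju\|_A^2\le2\,u^\top\tilde A_ju+O(\alpha H^{-2})\sum_Gc_G\int_{G\cap\Sigma}|u|^2 . \tag{6.2}$$

Here $G$ runs over the regions and the inclusions that are not small. The number $c_G$ is the value of $c_0$ on a region and the value of $c$ on an inclusion. In both cases $c\ge c_G$ on $G$.

Every $G$ is a box with sides at least $\sigma=\eta H/16$. It is thus a union of cubes of side $\sigma$ with overlap at most $2^d$. Keep those cubes that meet $\Sigma$. They lie within distance $H/2$ of $X_j$, and hence in the area over which $\tilde A_j$ is assembled. Their total overlap is at most $2^{d+1}$, so by comparison of volumes there are $O(\eta^{-d})$ of them.

On each such cube $\Gamma$, require $u$ to be $L^2$-orthogonal to the constants (diffusion) or to the rigid motions (elasticity). The Poincaré and Korn inequalities on a cube give $\|u\|_{L^2(\Gamma)}\le O(\sigma)\|\mathcal Du\|_{L^2(\Gamma)}$. By (6.1), the sum in (6.2) is then $O(\sigma^2)\,u^\top\tilde A_ju$. Thus $\|D_ju\|_A^2\le O(\alpha)\,u^\top\tilde A_ju$ under $O(\eta^{-d})$ conditions. ∎

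**Corollary 6.2.** *Consider the problems above, with known $\alpha$ and known bounds $c_{\min}\le c\le c_{\max}$, and let $R=c_{\max}/c_{\min}$. Scale the load vector so that $1/2\le\|b\|\le1$, and set*

$$\Pi=\mathrm{poly}\big(\alpha,\ 1/\eta,\ \log(NR/\varepsilon)\big).$$

*The discrete solution can be computed to relative energy error $\varepsilon$ in $N\Pi$ bit operations with $\Pi$ bits of working memory. In the model of subsection 5.2, it can be computed with $\Pi$ exchanged bits per processor. With all records stored, a change of the coefficient on one element or of the load at one node takes time $\Pi$, provided that the assumptions continue to hold.*

*Proof.* By the inverse, Friedrichs, and Korn inequalities, a multiple of the stiffness matrix satisfies (1.2) with $\kappa=O(\alpha Rh^{-2})$. Propositions 6.1 and 3.3 give $\omega=O\big((\alpha\eta^{-1}\log(\alpha RN))^d\big)$. Apply Theorems 5.2, 5.3, and 5.4 with accuracy $\varepsilon/2$. ∎

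## 7. Conclusion

Local SPSD matrices inherited through superdomains can carry the whole solution process. For grid matrices of polylogarithmic width and polynomial condition number, they give polynomial accuracy in nearly linear time with polylogarithmic memory. They also give polylogarithmic communication when adjacent data are accessible. In that model the width determines the communication needed by every grid matrix, up to a square and powers of $\Lambda$. For SPD matrices, small GenEO coarse spaces at all scales imply small width.

We have not proved a lower bound on memory, and the gap between $\omega$ and $\omega^2$ in Theorem 5.3 remains open. Strongly graded meshes are not covered. A practical version would require smaller exponents, in particular a smaller loss of accuracy per level than the factor $g$ in Proposition 4.3.

## References

[1] M. F. Adams, J. Brown, M. Knepley, and R. Samtaney, *Segmental refinement: a multigrid technique for data locality*, SIAM J. Sci. Comput., 38 (2016); arXiv:1406.7808.

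[2] H. Al Daas and L. Grigori, *A class of efficient locally constructed preconditioners based on coarse spaces*, SIAM J. Matrix Anal. Appl., 40 (2019).

[3] H. Al Daas, L. Grigori, P. Jolivet, and P.-H. Tournier, *A multilevel Schwarz preconditioner based on a hierarchy of robust coarse spaces*, SIAM J. Sci. Comput., 43 (2021). Statement numbers refer to the preprint hal-02151184.

[4] H. Al Daas, P. Jolivet, F. Nataf, and P.-H. Tournier, *A robust two-level Schwarz preconditioner for sparse matrices*, arXiv:2401.03915.

[5] H. Al Daas, P. Jolivet, and J. A. Scott, *A robust algebraic domain decomposition preconditioner for sparse normal equations*, SIAM J. Sci. Comput., 44 (2022).

[6] I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul., 9 (2011).

[7] P. Bastian, R. Scheichl, L. Seelinger, and A. Strehlow, *Multilevel spectral domain decomposition*, arXiv:2106.06404.

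[8] D. Bauer, N. Kohl, S. F. McCormick, and R. Tamstorf, *Multigrid with linear storage complexity*, arXiv:2511.19036.

[9] M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003).

[10] A. Brandt, *Multi-level adaptive solutions to boundary-value problems*, Math. Comp., 31 (1977), pp. 333–390.

[11] A. Brandt and B. Diskin, *Multigrid solvers on decomposed domains*, Contemp. Math., 157 (1994), pp. 135–155.

[12] A. Brandt and O. E. Livne, *Multigrid Techniques*, SIAM, 2011.

[13] D. Durfee, Y. Gao, G. Goranci, and R. Peng, *Fully dynamic spectral vertex sparsifiers and applications*, STOC 2019; arXiv:1906.10530.

[14] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, 2013.

[15] A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp., 83 (2014).

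[16] V. Minden, A. Damle, K. L. Ho, and L. Ying, *A technique for updating hierarchical skeletonization-based factorizations of integral operators*, Multiscale Model. Simul., 14 (2016).

[17] J. Murtagh, O. Reingold, A. Sidford, and S. Vadhan, *Derandomization beyond connectivity: undirected Laplacian systems in nearly logarithmic space*, FOCS 2017.

[18] H. Owhadi, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games*, SIAM Rev., 59 (2017).

[19] B. S. Southworth, H. Al Daas, G. A. Wimmer, and E. Threlfall, *Algebraic multigrid with overlapping Schwarz smoothers and local spectral coarse grids for least squares problems*, arXiv:2601.04112.

[20] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math., 126 (2014).
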